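\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Optimal linear rates for parallel and cyclic splitting under strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best linear rate at which a sum of $n\ge2$ convex functions, with known strong convexity and smoothness constants, can be minimized by splitting. We assume that the strong convexity moduli have a positive sum and that at most one term is non-smooth. Each round visits every term once, in a prescribed order, through its gradient or through its proximity operator, taken after removing the strong convexity of the term. For every such order, a system of $n\times n$ matrix inequalities yields either a constant-parameter algorithm with an autonomous Lyapunov function, or a lower bound for all deterministic methods in an infinite-dimensional Hilbert space. We reduce this system to one scalar equation for parallel splitting with any mixture of gradient and proximal steps, for cyclic proximal splitting, and for cyclic gradient methods with equal constants. For smooth terms, the parallel proximal rate is the Chebyshev rate of the sum unless one term outweighs all the others, and the cyclic proximal rate does not depend on the order of the terms. For large condition numbers and many terms with equal constants, a cyclic pass of gradients is worth about $2\sqrt3$ iterations of the best full-gradient method.
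\end{abstract}

\section{Introduction}
This paper is concerned with the fastest linear convergence that a splitting algorithm can achieve on the problem
\begin{equation}
\label{e:base}
\min_{x\in\HH}f_1(x)+\dots+f_n(x),
\end{equation}
where $\HH$ is a real Hilbert space and each $f_i$ is $\mu_i$-strongly convex, $\mu_i\ge0$, with an $L_i$-Lipschitz gradient, except that $f_n$ may be non-smooth. We set $\mu=\sum_i\mu_i$, which is assumed to be positive, and $L=\sum_iL_i$, where $L_n$ is replaced by $\mu_n$ if $f_n$ is non-smooth. All rates refer to the distance to the solution.

Consider first one smooth and one non-smooth term. For FISTA \cite{BT} with constant inertia, Brice\~no-Arias \cite{BA} constructs an autonomous Lyapunov function which gives the rate $(1-\sqrt{\mu/L})^{1/2}$, and shows that nothing changes when strong convexity is moved from one term to the other. The triple momentum method \cite{TMM} has the rate $1-\sqrt{\mu/L}$, which is optimal for gradient evaluations \cite{DT} and survives the addition of a proximal term \cite{UTDT}. If both terms are evaluated through proximity operators, one can use Peaceman--Rachford splitting \cite{LM,GB}, which is compared with gradient schemes in \cite{BAP}. Its rate is improved in \cite{BAR} by redistributing strong convexity and smoothness between the two terms (see also \cite{BART}).

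Less is known when there are more terms. Peaceman--Rachford splitting in the product space has the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=\max_iL_i/\min_i\mu_i$ \cite{PW}, which degenerates as soon as one $\mu_i$ vanishes. The lower bounds of \cite{AS} for parallel methods and of \cite{WS} for sequential ones give the complexity up to constant factors in the exponent, for terms with equal constants. Such bounds cannot say how strong convexity should be shared among the terms, how much a proximal step gains over a gradient step, or how much is lost by working in parallel.

In this paper we answer these questions exactly, for deterministic methods in infinite dimension which visit each term once per round in a prescribed order. A proximal step means an evaluation of the proximity operator of $f_i-\mu_i\|\cdot\|^2/2$. This includes every proximity operator of $f_i$ (Remark~\ref{r:model}). Set $\ell_i=L_i-\mu_i$, and let $\ell_G$ and $\ell_P$ be the sums of the $\ell_i$ over the smooth terms evaluated by gradient and by proximal steps, respectively. We obtain the following optimal rates $r$ per round.
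\begin{enumerate}
\item If all the terms are smooth and are evaluated in parallel, $r$ is the smallest root in $\left]0,1\right[$ of $\Psi(r)\Psi(-r)=\Delta^2$, where
\begin{equation}
\label{e:Psi}
\Psi(r)=L+\ell_G\,\frac{2+r}{2-r}-\mu\Big(\frac{1+r}{1-r}\Big)^2
\end{equation}
and $\Delta\ge0$ is the amount, if any, by which the largest $\ell_i$ of a proximal term exceeds the sum of those of the other proximal terms. A similar equation holds when $f_n$ is non-smooth.
\item If the smooth terms are evaluated in parallel and a non-smooth term follows, $r$ is the root of $\Psi$ in $\left]0,1\right[$.
\item If all the terms are smooth and are evaluated one after the other by proximal steps, then $r=e^{-\tau}$, where $\tau>0$ solves
\begin{equation}
\label{e:cycprox}
\sum_{i=1}^n\arsinh\Big(\frac{\ell_i}{L+\mu}\sinh\tau\Big)=\tau.
\end{equation}
\item If they are evaluated one after the other by gradient steps and the $\ell_i$ are equal, then $r=e^{-\tau}$, where $\tau>0$ solves
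\begin{equation}
\label{e:cycgrad}
\frac{(1-r)^2}{r(2-r)}+\sum_{i=1}^{n-1}\sinh^2\Big(\frac{n-2i}{2n}\,\tau\Big)=\frac{n\mu}{L-\mu}.
\end{equation}
\end{enumerate}
In each case the minimax relative error after $N$ rounds lies between $r^N$ and $Cr^N$, and the upper bound is achieved with constant parameters. All four formulas come from one alternative, valid for every order of evaluation.

Our proofs borrow several known ideas. The treatment of gradient steps rests on the weighted off-by-one inequality of \cite{LRP}, and algorithms are designed from matrix inequalities in \cite{SE}. The lower bound uses a resisting oracle \cite{NY} and smoothed piecewise affine functions that reveal one direction at a time, as in \cite{GN,DT}.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:main} contains the algorithm, its Lyapunov function, and the matching lower bound. The explicit rates are derived in Section~\ref{sec:exp} and compared in Section~\ref{sec:comp}.

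\section{Notation}
\label{sec:not}
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product and the norm of $\HH$ and of $\RR^n$, and $\Gamma_0(\HH)$ for the set of proper lower semicontinuous convex functions on $\HH$. For $g\in\Gamma_0(\HH)$ and $\gamma>0$, $y=\prox_{\gamma g}a$ is characterized by $a-y\in\gamma\partial g(y)$, and it is a nonexpansive function of $a$. A real $n\times n$ matrix acts on $\HH^n$ by $(Mu)_i=\sum_jM_{ij}u_j$. A quadratic form on $\RR^n$ is identified with its symmetric matrix and is extended to $\HH^n$ by replacing products with scalar products, which preserves nonnegativity. The vector of ones is $\mathbf 1$.

Let $d>0$. A convex function $g\colon\HH\to\RR$ has a $1/d$-Lipschitz gradient if and only if it is the Moreau envelope $\min_v\{\chi(v)+\|\cdot-v\|^2/(2d)\}$ of some $\chi\in\Gamma_0(\HH)$ \cite[Theorem~18.15]{BC}. In this case
\begin{equation}
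\label{e:env}
u\in\partial g(y)\quad\Leftrightarrow\quad u\in\partial\chi(y-du),
\end{equation}
and then $y-du=\prox_{d\chi}y$ and $g(y)=\chi(y-du)+d\|u\|^2/2$. For $d=0$ we agree that $\chi=g$, so that \eqref{e:env} still holds.

\section{Main results}
\label{sec:main}
\begin{problem}
\label{prob}
Let $n\ge2$ and $0\le\mu_i<L_i\le+\infty$ be such that $\mu=\sum_i\mu_i>0$ and $L_i<+\infty$ for $i<n$. For every $i$, let $f_i\in\Gamma_0(\HH)$ be $\mu_i$-strongly convex and, if $L_i<+\infty$, differentiable with an $L_i$-Lipschitz gradient. The problem is to find the unique minimizer $x^*$ of $\sum_if_i$.
\end{problem}

Set $g_i=f_i-\mu_i\|\cdot\|^2/2$, $\ell_i=L_i-\mu_i$, and $d_i=1/\ell_i\ge0$, and let $\chi_i$ be associated with $(g_i,d_i)$ as in \eqref{e:env}. Define
\[
M=\diag(d_1,\dots,d_n)+\mu^{-1}\mathbf 1\mathbf 1^\top.
\]
There exist $u_i^*\in\partial g_i(x^*)$ with $\mu x^*+\sum_iu_i^*=0$. Hence,
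\begin{equation}
\label{e:opt}
v_i^*:=x^*-d_iu_i^*=-(Mu^*)_i\quad\text{and}\quad u_i^*\in\partial\chi_i(v_i^*).
\end{equation}

An \emph{evaluation} of the $i$th term at $(a,\gamma)$, where $a\in\HH$, $\gamma\ge0$, and $d_i+\gamma>0$, returns the unique pair $(y,u)$ such that
\begin{equation}
\label{e:oracle}
u\in\partial g_i(y)\quad\text{and}\quad y+\gamma u=a,
\end{equation}
together with $g_i(y)$. It is a gradient step if $\gamma=0$ and a proximal step otherwise. We fix a set $G$ of smooth terms for which only $\gamma=0$ is allowed, and we call $P$ its complement. We also fix a partition $(B_1,\dots,B_m)$ of $\{1,\dots,n\}$, and we write $t_i=t$ when $i\in B_t$.

A \emph{round} consists of $m$ successive stages. At stage $t$, a \emph{method} requests finitely many evaluations of the terms in $B_t$. The requests, as well as the output $x_N$ after $N$ rounds, are arbitrary deterministic functions of the constants $(\mu_i,L_i)_i$ and of the answers received at all earlier stages. Taking the origin as initial guess and $\HH$ infinite-dimensional, we define the minimax error
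\[
\EE_N=\inf_{\text{methods}}\ \sup_{(f_i)_i\,:\,x^*\ne0}\frac{\|x_N-x^*\|}{\|x^*\|}.
\]
We say that \emph{the optimal rate is $r$} if there is a constant $C$ such that $r^N\le\EE_N\le Cr^N$ for every $N\ge1$.

\begin{remark}
\label{r:model}
If $\gamma>0$ and $\gamma\mu_i<1$, then $\prox_{\gamma g_i}a=\prox_{\gamma'f_i}(a/(1-\gamma\mu_i))$ with $\gamma'=\gamma/(1-\gamma\mu_i)$ \cite[Proposition~4.1]{BA}, and every $\gamma'>0$ arises in this way. Our lower bounds therefore cover methods which use $\nabla f_i$ and $\prox_{\gamma'f_i}$. Conversely, our algorithm needs only these operators when its step-sizes satisfy $\gamma_i\mu_i<1$. Otherwise it needs $\prox_{\gamma_ig_i}$ itself.
\end{remark}

Let $r\in\left]0,1\right[$. Parameters $(c_i,\lambda_i)_{1\le i\le n}$ are \emph{admissible} if $c_i>0$ and $\lambda_i\in I_i$, where
\[
I_i=\big[d_i,\,d_i/(1-r^2)\big]\ \text{ if }i\in G,\qquad
I_i=\{\lambda>0:\lambda\ge d_i\}\ \text{ if }i\in P.
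\]
Set $\delta_i=(1-r^2)c_i$. For $0\le t\le m$, set $c_{i,t}=c_i$ if $t_i\le t$ and $c_{i,t}=r^2c_i$ otherwise, and define the quadratic form
\[
Q_t(u)=\sum_{i=1}^nc_{i,t}\,u_i(Mu)_i.
\]
Note that $Q_0=r^2Q_m$. For $1\le t\le m$, define
\begin{equation}
\label{e:S}
\begin{aligned}
S_t(u)&=Q_{t-1}(u)-\sum_{i\in B_t}\frac{\delta_i}{4\lambda_i}\big(\lambda_iu_i-(Mu)_i\big)^2\\
&=Q_t(u)-\sum_{i\in B_t}\frac{\delta_i}{4\lambda_i}\big(\lambda_iu_i+(Mu)_i\big)^2.
\end{aligned}
\end{equation}
We call $r$ \emph{feasible} if some admissible parameters make $S_1,\dots,S_m$ positive semidefinite, and \emph{strictly feasible} if some make them positive definite. In the variables $(c_i,c_i\lambda_i)_i$ the admissible set is a convex cone, and $S_t(u)$ is positively homogeneous and concave, because $(p,q)\mapsto p^2/q$ is convex for $q>0$. Thus, feasibility is a convex problem.

Given parameters which make $r$ feasible, set
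\[
(\beta_i,\gamma_i)=(1-d_i/\lambda_i,\,0)\ \text{ if }i\in G,\qquad
(\beta_i,\gamma_i)=(0,\,\lambda_i-d_i)\ \text{ if }i\in P,
\]
so that $0\le\beta_i\le r^2$ and $d_i+\gamma_i=(1-\beta_i)\lambda_i$. The state of our algorithm consists of $z\in\HH^n$ and $v=(v_i)_{i\in G}$. Stage $t$ computes
\begin{equation}
\label{e:alg1}
(\forall i\in B_t)\quad
\begin{cases}
a_i=\lambda_iz_i-(Mz)_i\\
(y_i,u_i)=\text{evaluation at }\big((1-\beta_i)a_i+\beta_iv_i,\ \gamma_i\big)\\
v_i^+=y_i-d_iu_i,
\end{cases}
\end{equation}
where $\beta_iv_i=0$ for $i\in P$, and leaves the other $v_i$ unchanged. It then sets $z^+=z+\bar w$, where $\bar w$ is the minimizer of least norm of
\begin{equation}
\label{e:alg2}
J(w)=S_t(w)+\sum_{i\in B_t}\frac{\delta_i}{4\lambda_i}\big\|\lambda_iw_i+(Mw)_i-2\lambda_i(u_i-z_i)\big\|^2.
\end{equation}
Since $S_t\succeq0$, this is a least squares problem with a real matrix. Hence $\bar w$ exists and is the product of a fixed matrix with the residuals $(u_i-z_i)_{i\in B_t}$.

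From $x_0\in\HH$, we initialize $z_i=\nabla g_i(x_0)$ for the smooth terms, $v_i=x_0-d_iz_i$ for $i\in G$, and $z_n=-\mu x_0-\sum_{i<n}z_i$ if $L_n=+\infty$. We denote by $(z^k,v^k)$ the state after $k$ rounds and by $x_k$ the point $y_1$ computed in round $k\ge1$. The Lyapunov function is
\[
\Phi(z,v)=Q_m(z-u^*)+\sum_{i\in G}\frac{\delta_i}{1-\beta_i}D_i(v_i),
\]
where $D_i=\chi_i-\chi_i(v_i^*)-\scal{u_i^*}{\cdot-v_i^*}$ is nonnegative by \eqref{e:opt}.

\begin{theorem}
\label{t:up}
In the context of Problem~\ref{prob}, let $r$ be feasible. Then the algorithm \eqref{e:alg1}--\eqref{e:alg2} satisfies, for every $k\in\NN$,
\[
0\le\Phi(z^{k+1},v^{k+1})\le r^2\,\Phi(z^k,v^k)\quad\text{and}\quad\|x_k-x^*\|\le Cr^k\|x_0-x^*\|,
\]
where $C$ depends only on $r$, $M$, and the parameters.
\end{theorem}
\begin{proof}
By \eqref{e:S}, every $Q_t$ is positive semidefinite, so $\Phi\ge0$. Consider stage $t$ of round $k+1$. For $i\in B_t$ set $\widehat v_i=a_i-\lambda_iu_i$ and $a_i^*=\lambda_iu_i^*+v_i^*$. It follows from \eqref{e:env} and \eqref{e:oracle} that $u_i\in\partial\chi_i(v_i^+)$ and $(1-\beta_i)\widehat v_i=v_i^+-\beta_iv_i$. If $i\in P$, monotonicity gives $\scal{u_i-u_i^*}{\widehat v_i-v_i^*}\ge0$. If $i\in G$, then, since $u_i-u_i^*\in\partial D_i(v_i^+)$,
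\begin{align}
(1-\beta_i)\scal{u_i-u_i^*}{\widehat v_i-v_i^*}
&=\scal{u_i-u_i^*}{(1-\beta_i)(v_i^+-v_i^*)+\beta_i(v_i^+-v_i)}\nonumber\\
&\ge D_i(v_i^+)-\beta_iD_i(v_i)\ge D_i(v_i^+)-r^2D_i(v_i).\label{e:off}
\end{align}
The function $J$ is nonnegative and, by \eqref{e:S}, its quadratic part is $Q_t$. Therefore $Q_t(z^+-u^*)\le J(u^*-z)$. Moreover,
\[
\lambda_i(z-u^*)_i-(M(z-u^*))_i=a_i-a_i^*=(\widehat v_i-v_i^*)+\lambda_i(u_i-u_i^*),
\]
which yields
\begin{align*}
J(u^*-z)&=S_t(z-u^*)+\sum_{i\in B_t}\frac{\delta_i}{4\lambda_i}\|(\widehat v_i-v_i^*)-\lambda_i(u_i-u_i^*)\|^2\\
&=Q_{t-1}(z-u^*)-\sum_{i\in B_t}\delta_i\scal{u_i-u_i^*}{\widehat v_i-v_i^*}.
\end{align*}
In view of \eqref{e:off}, we obtain
\begin{equation}
\label{e:stage}
Q_t(z^+-u^*)\le Q_{t-1}(z-u^*)+\sum_{i\in B_t\cap G}\frac{\delta_i}{1-\beta_i}\big(r^2D_i(v_i)-D_i(v_i^+)\big).
\end{equation}
Summing over $t$ and using $Q_0=r^2Q_m$ proves the first assertion.

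Summing \eqref{e:stage} only over the stages before $t_1$, and using $S_{t_1}\succeq0$, we get $\frac{\delta_1}{4\lambda_1}\|a_1-a_1^*\|^2\le r^2\Phi(z^k,v^k)$. The evaluation at $((1-\beta_1)a_1^*+\beta_1v_1^*,\gamma_1)$ returns $y=x^*$. In addition, if $1\in G$, then $v_1^k=\prox_{d_1\chi_1}x_k$ and $v_1^*=\prox_{d_1\chi_1}x^*$. By nonexpansiveness,
\[
\|x_{k+1}-x^*\|\le r^{k+1}\sqrt{4\lambda_1\Phi(z^0,v^0)/\delta_1}+r^2\|x_k-x^*\|.
\]
Finally, $\|z_i^0-u_i^*\|\le L\|x_0-x^*\|$ for every $i$, and $D_i(v_i^0)\le\scal{z_i^0-u_i^*}{v_i^0-v_i^*}\le\ell_i\|x_0-x^*\|^2$ for $i\in G$. Hence $\Phi(z^0,v^0)$ is at most a constant times $\|x_0-x^*\|^2$, and the second assertion follows by induction because $r^2<r$.
\end{proof}

The next result shows that no other kind of method can do better.

\begin{theorem}
\label{t:low}
Let $\HH$ be infinite-dimensional and suppose that $r\in\left]0,1\right[$ is not strictly feasible. Then, for every $N\ge1$ and every method, there is an instance of Problem~\ref{prob} such that $\|x_N-x^*\|\ge r^N\|x^*\|>0$.
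\end{theorem}
\begin{proof}
\emph{Step 1: separation.} The $m$-tuples of symmetric matrices which are dominated by $(S_1,\dots,S_m)$ for some admissible parameters form a convex cone. This cone does not meet the open cone of positive definite tuples. Hence, there exist matrices $W_t\succeq0$, not all zero, such that $\sum_t\operatorname{tr}(W_tS_t)\le0$ for all admissible parameters. Write $W_t$ as the Gram matrix of vectors $u_{1,t},\dots,u_{n,t}\in\RR^n$, and set $p_t=-\mu^{-1}\sum_iu_{i,t}$, $v_{i,t}=p_t-d_iu_{i,t}$, and
\begin{equation}
\label{e:pi}
\pi_i=-\frac1{1-r^2}\Big(r^2\sum_{t\le t_i}\scal{u_{i,t}}{v_{i,t}}+\sum_{t>t_i}\scal{u_{i,t}}{v_{i,t}}\Big).
\end{equation}
Then $\sum_t\operatorname{tr}(W_tS_t)=\sum_i\delta_i\big(\pi_i-\|\lambda_iu_{i,t_i}+v_{i,t_i}\|^2/(4\lambda_i)\big)$. Since the $\delta_i>0$ are arbitrary,
\begin{equation}
\label{e:cert}
(\forall i)(\forall\lambda\in I_i)\quad\pi_i\le\frac{\|\lambda u_{i,t_i}+v_{i,t_i}\|^2}{4\lambda}.
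\end{equation}
Some $p_t$ is nonzero. Indeed, otherwise $v_{i,t}=-d_iu_{i,t}$, and \eqref{e:cert} with $\lambda=d_i$ gives $u_{i,t}=0$ for every $t$ and $i<n$. Then $u_{n,t}=0$ as well, and all the $W_t$ vanish.

\emph{Step 2: normalization.} We show that the vectors can be modified, preserving $(p_t)_t$ and \eqref{e:cert}, so that
\begin{equation}
\label{e:norm}
(\forall i)(\forall t)\quad\|v_{i,t}\|\ge d_i\|u_{i,t}\|.
\end{equation}
This is automatic if $p_t=0$. Otherwise write $u_{i,t}=\zeta_ip_t+u_i^\perp$ with $u_i^\perp\perp p_t$. Then $\sum_i\zeta_i=-\mu$, and \eqref{e:norm} means $\zeta_i\le\ell_i/2$. Replace each $\zeta_i>\ell_i/2$ by $\ell_i/2$, and multiply the negative $\zeta_i$ by the common factor in $\left]0,1\right]$ which restores the sum $-\mu$. This does not increase
\[
-\scal{u_{i,t}}{v_{i,t}}=(d_i\zeta_i^2-\zeta_i)\|p_t\|^2+d_i\|u_i^\perp\|^2,
\]
so it does not increase $\pi_i$. For $i\in B_t$ and $\gamma=\lambda-d_i$, the right-hand side of \eqref{e:cert} is
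\[
\frac{(1+\gamma\zeta_i)^2\|p_t\|^2+\gamma^2\|u_i^\perp\|^2}{4(d_i+\gamma)},
\]
and we check that its infimum over $\lambda\in I_i$ does not decrease. For every $\zeta_i\ge\ell_i/2$ the infimum is $\|p_t\|^2/(4d_i)$. Now let the old $\zeta_i$ be negative. If $1+\gamma\zeta_i\ge0$, the new value at $\gamma$ is at least the old value at $\gamma$. If not, it is at least the old value at $-1/\zeta_i\in\left]0,\gamma\right[$, because $\gamma^2/(d_i+\gamma)$ is increasing.

\emph{Step 3: the instance.} Let $(U_k)_{k\ge1}$ be linear isometries from $\RR^n$ into $\HH$ with mutually orthogonal ranges, to be chosen in Step~4. We refer to the range of $U_k$ as level $k$. Set
\[
(x^*,u_i^*,v_i^*)=\sum_{j\ge0}\sum_{t=1}^mr^j\big(U_{jm+t}\,p_t,\ U_{jm+t}\,u_{i,t},\ U_{jm+t}\,v_{i,t}\big).
\]
Then $x^*\ne0$, $\mu x^*+\sum_iu_i^*=0$, and $v_i^*=x^*-d_iu_i^*$.

Fix $i$ and write $u=u_{i,t_i}$, $v=v_{i,t_i}$, and $k_j=jm+t_i$. We claim that there exists $\omega\in\RR^n$ such that $\eta=\scal{\omega}{\omega-u}$ satisfies
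\begin{equation}
\label{e:omega}
\eta\ge0,\qquad\eta=0\ \text{ if }i\in P,\qquad(1-r^2)\big(\scal{\omega}{v}-\pi_i\big)\ge d_i\eta.
\end{equation}
If $\pi_i\le0$, take $\omega=0$. If $\pi_i>0$, then \eqref{e:cert} and \eqref{e:norm} imply that $v\ne0$, that $u\ne0$ when $i\in P$, and that $\lambda=\min\{\sup I_i,\|v\|/\|u\|\}$ belongs to $I_i$. Take $\omega=(u+v/\lambda)/2$. Then $4\eta=\|v\|^2/\lambda^2-\|u\|^2\ge0$, and $\eta>0$ only if $i\in G$ and $\lambda=d_i/(1-r^2)$. Since $\scal{\omega}{v}-\lambda\eta=\|\lambda u+v\|^2/(4\lambda)\ge\pi_i$, the claim follows.

For $j\ge0$, let $q_j$ be the sum of $r^jU_{k_j}\omega$ and of the components of $u_i^*$ at the levels $k>k_j$. By \eqref{e:pi}, $\scal{q_j}{v_i^*}=r^{2j}(\scal{\omega}{v}-\pi_i)$. Set $w_{-1}=u_i^*-q_0$ and $w_j=q_j-q_{j+1}$ for $j\ge0$. Then $w_{-1}$ lies in the levels up to $k_0$, and $w_j$ lies in the levels $k_j,\dots,k_{j+1}$. At level $k_j$, the components of $w_{j-1}$ and $w_j$ are $r^jU_{k_j}(u-\omega)$ and $r^jU_{k_j}\omega$, respectively. Define
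\begin{equation}
\label{e:hard}
\chi_i\colon y\mapsto\scal{w_{-1}}{y}+\sum_{j\ge0}\max\big\{0,\ \scal{w_j}{y}-r^{2j}d_i\eta\big\}.
\end{equation}
This function is convex and Lipschitz continuous, because $\sum_j\|w_j\|<+\infty$. By \eqref{e:omega}, $\scal{w_j}{v_i^*}\ge r^{2j}d_i\eta$ for every $j\ge0$, whence $u_i^*=\sum_{j\ge-1}w_j\in\partial\chi_i(v_i^*)$. Let $g_i$ be the envelope of $\chi_i$ with parameter $d_i$ and let $f_i=g_i+\mu_i\|\cdot\|^2/2$. By \eqref{e:env}, $u_i^*\in\partial g_i(x^*)$. Thus $(f_i)_i$ is an instance of Problem~\ref{prob} with solution $x^*$.

\emph{Step 4: the resisting oracle.} Number the stages consecutively across rounds, so that the $i$th term is evaluated at the stages $k_0,k_1,\dots$. Let $\chi_i^j$ be obtained from \eqref{e:hard} by deleting the summands of index at least $j$. It depends only on $U_1,\dots,U_{k_j}$. We claim that, if $a$ is orthogonal to the levels $k\ge k_j$, every allowed evaluation at $(a,\gamma)$ has the same answer for $\chi_i$ as for $\chi_i^j$.

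Indeed, let $v'=\prox_{(d_i+\gamma)\chi_i^j}a$. Then $v'=a-(d_i+\gamma)\sum_{l=-1}^{j-1}\xi_lw_l$ for some $\xi_l\in[0,1]$. Hence $\scal{w_l}{v'}=0$ for $l>j$ and, since $\gamma\eta=0$,
\[
\scal{w_j}{v'}=(d_i+\gamma)\xi_{j-1}r^{2j}\eta\le r^{2j}d_i\eta.
\]
Therefore $\chi_i(v')=\chi_i^j(v')$. As $\chi_i\ge\chi_i^j$, we also have $v'=\prox_{(d_i+\gamma)\chi_i}a$. By \eqref{e:env}, the answer is determined by $v'$ and $\chi_i(v')$, which proves the claim.

Now run the method. Once it has issued the requests of stage $k$, choose $U_k$ with range orthogonal to the previous levels and to all the points $a$ requested so far, and answer using the truncated functions. After stage $Nm$, choose the remaining levels orthogonal to all these vectors and to $x_N$. By the claim, this is the run of the method on the instance of Step~3. The projection of $x^*-x_N$ onto the levels $k>Nm$ has norm $r^N\|x^*\|$, and the result follows.
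\end{proof}

\begin{corollary}
\label{c:exact}
Let $r_*$ be the infimum of the feasible numbers, with $\inf\varnothing=1$. Then $\EE_N\ge r_*^N$ for every $N\ge1$, and $\EE_N^{1/N}\to r_*$. If $r_*$ is feasible, it is the optimal rate.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:low} to every $r\in\left]0,r_*\right[$, and Theorem~\ref{t:up} with $x_0=0$ to every feasible $r$. The initialization costs one round.
\end{proof}

\section{Explicit rates and optimal transfers of strong convexity}
\label{sec:exp}
In this section $u\in\RR^n$ and $x=-\mu^{-1}\sum_iu_i$, so that $(Mu)_i=d_iu_i-x$. Recall that $\ell_G$ and $\ell_P$ are the sums of the finite $\ell_i$ over $G$ and $P$, that $L=\mu+\ell_G+\ell_P$, and that $\Psi$ is defined in \eqref{e:Psi}. Set
\[
\theta=\frac{1+r}{1-r},\qquad\nu=\frac{2+r}{2-r},\qquad\alpha_i=\theta\lambda_i-d_i>0,\qquad\varepsilon_i=d_i-\frac{\lambda_i}{\theta}.
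\]
Since $\theta+\theta^{-1}-2=4r^2/(1-r^2)$ and $\alpha_i+\varepsilon_i=4r\lambda_i/(1-r^2)$, the contribution of $i\in B_t$ to $S_t(u)$ is $c_i$ times
\begin{equation}
\label{e:fact}
\frac{1-r^2}{4\lambda_i}\big(\theta\lambda_iu_i-(Mu)_i\big)\Big((Mu)_i-\frac{\lambda_iu_i}{\theta}\Big)
=\kappa_i(\alpha_iu_i+x)^2-rx\Big(u_i+\frac{x}{\alpha_i}\Big),
\end{equation}
where $\kappa_i=(1-r^2)\varepsilon_i/(4\lambda_i\alpha_i)$. For a smooth term we replace $\lambda_i$ by the variable $\sigma_i$ given by
\begin{equation}
\label{e:sigma}
\frac1{\alpha_i}=\frac{\ell_i(1+\sigma_i)}{\theta^2-1},\qquad\text{so that}\qquad\varepsilon_i=\frac{\sigma_i\alpha_i}{\theta^2}.
\end{equation}
The condition $\lambda_i\in I_i$ becomes $\sigma_i\in\left]-1,\theta\right]$ for $i\in P$ and $\sigma_i\in[\nu,\theta]$ for $i\in G$.

\begin{theorem}[Parallel splitting]
\label{t:par}
In the context of Problem~\ref{prob}, suppose that $m=1$.
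\begin{enumerate}
\item\label{t:par1} Suppose that $L_n<+\infty$, and set $\Delta=\max\{0,\,2\max_{i\in P}\ell_i-\ell_P\}$, with $\Delta=0$ if $P=\varnothing$. Then the optimal rate is the smallest root in $\left]0,1\right[$ of $\Psi(r)\Psi(-r)=\Delta^2$.
\item\label{t:par2} Suppose that $L_n=+\infty$. Then the optimal rate is the unique root in $\left]0,1\right[$ of
\begin{equation}
\label{e:parns}
\frac{\ell_P}{4}+\frac{\ell_G}{4-r^2}=\frac{\mu r^2}{(1-r^2)^2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{c:exact}, it suffices to show that the stated root is the smallest feasible number. Let $\Lambda=\diag(\lambda_i)$ and $K=\Lambda^{-1/2}M\Lambda^{-1/2}$. If $Mu=s\Lambda u$, then \eqref{e:fact} gives $S_1(u)=(\theta-s)(s-1/\theta)\sum_i\delta_i\lambda_iu_i^2/4$. Hence $S_1\succeq0$ forces the spectrum of $K$ to lie in $[1/\theta,\theta]$. Conversely, if this holds and $c_i\equiv1$, then
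\[
S_1=\tfrac{1-r^2}4\,\Lambda^{1/2}(\theta I-K)(K-\theta^{-1}I)\Lambda^{1/2}\succeq0.
\]
Thus, $r$ is feasible if and only if, for some admissible $\Lambda$, the matrices
\[
\theta\Lambda-M=\diag(\alpha_i)-\mu^{-1}\mathbf 1\mathbf 1^\top\quad\text{and}\quad M-\Lambda/\theta=\diag(\varepsilon_i)+\mu^{-1}\mathbf 1\mathbf 1^\top
\]
are positive semidefinite. For the first one, this means
\begin{equation}
\label{e:U}
\sum_i1/\alpha_i\le\mu.
\end{equation}
The second one is positive semidefinite if every $\varepsilon_i\ge0$. If some $\varepsilon_j<0$, it is so if and only if
\begin{equation}
\label{e:L}
(\forall i\ne j)\quad\varepsilon_i>0\qquad\text{and}\qquad\mu+\sum_i1/\varepsilon_i\le0.
\end{equation}
Indeed, the first condition is necessary, as one sees by testing on differences of two basis vectors. Under it, the matrix is positive definite on the hyperplane $u_j=0$, and the second condition says that its determinant is nonnegative.

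\ref{t:par1}: We have $\Psi(-r)>L-\mu\ge\Delta$ on $\left]0,1\right[$, $\Psi(0)=\ell_P+2\ell_G>\Delta$ because $n\ge2$, and $\Psi(r)\to-\infty$ as $r\to1$. Hence the smallest root exists, and it is the smallest $r>0$ with $\Psi(r)\Psi(-r)\le\Delta^2$. By \eqref{e:sigma}, condition \eqref{e:U} and the last inequality in \eqref{e:L} read
\begin{equation}
\label{e:UL}
L-\mu\theta^2+\sum_i\ell_i\sigma_i\le0\qquad\text{and}\qquad L-\mu\theta^{-2}+\sum_i\ell_i/\sigma_i\le0.
\end{equation}
At the root, set $\sigma=\Delta/\Psi(-r)\in\left[0,1\right[$. Take $\sigma_i=\nu$ on $G$, $\sigma_j=-\sigma$ for one $j\in P$ with largest $\ell_j$, and $\sigma_i=\sigma$ on the rest of $P$. If $\Delta=0$, the first relation in \eqref{e:UL} is an equality and every $\varepsilon_i\ge0$. If $\Delta>0$, both are equalities and \eqref{e:L} holds. So the root is feasible.

Conversely, let $r$ be feasible. We must show that $\Psi(r)\Psi(-r)\le\Delta^2$, and we may assume that $\Psi(r)>0$. Then \eqref{e:U} forces $\sigma_j<0$ for some $j\in P$, so \eqref{e:L} holds. Write $\sum_{i\in G}\ell_i\sigma_i=\ell_Gs$ with $s\ge\nu$, so that $\sum_{i\in G}\ell_i/\sigma_i\ge\ell_G/s$. The numbers $X=L-\mu\theta^2+\ell_Gs$ and $Y=L-\mu\theta^{-2}+\ell_G/s$ are positive. By \eqref{e:UL} and the Cauchy--Schwarz inequality,
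\[
\ell_j^2\ge\Big(X+\sum_{i\in P\setminus\{j\}}\ell_i\sigma_i\Big)\Big(Y+\sum_{i\in P\setminus\{j\}}\frac{\ell_i}{\sigma_i}\Big)\ge\big(\sqrt{XY}+\ell_P-\ell_j\big)^2.
\]
Hence $XY\le\Delta^2$. Since $L-\mu\theta^{-2}>\max\{0,L-\mu\theta^2\}$, the product $XY$ is nondecreasing in $s\ge1$. Its value at $s=\nu$ is $\Psi(r)\Psi(-r)$, and the assertion follows.

\ref{t:par2}: Now $\alpha_n=\theta\lambda_n$ and $\varepsilon_n=-\lambda_n/\theta<0$. Thus \eqref{e:U} and \eqref{e:L} say that $\sigma_i>0$ for $i<n$ and
\[
\mu+\sum_{i<n}\frac1{\varepsilon_i}\le\frac{\theta}{\lambda_n}\le\theta^2\Big(\mu-\sum_{i<n}\frac1{\alpha_i}\Big).
\]
By \eqref{e:sigma}, such a $\lambda_n>0$ exists if and only if
\[
\sum_{i<n}\ell_i\big(2+\sigma_i+1/\sigma_i\big)\le\mu(\theta-1/\theta)^2=\frac{16\mu r^2}{(1-r^2)^2}.
\]
The left-hand side is least for $\sigma_i=1$ on $P\setminus\{n\}$ and $\sigma_i=\nu$ on $G$, where it equals $4\ell_P+16\ell_G/(4-r^2)$. Finally, the ratio of the left-hand side of \eqref{e:parns} to its right-hand side decreases strictly from $+\infty$ to $0$ on $\left]0,1\right[$.
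\end{proof}

For a proximal term which is alone in its stage, the step-size can be eliminated.

\begin{proposition}
\label{p:single}
Suppose that $B_t=\{i\}$, $Q_{t-1}\succeq0$, and $Q_t\succeq0$. Then $S_t\succeq0$ for some $\lambda_i>0$.
\end{proposition}
\begin{proof}
The linear forms $\xi=u_i$ and $\eta=(Mu)_i$ are independent because $n\ge2$. The form $\bar Q=(Q_{t-1}+Q_t)/2$ satisfies $\bar Q\ge\delta_i|\xi\eta|/2$, and $S_t=\bar Q-\delta_i(\lambda_i\xi^2+\eta^2/\lambda_i)/4$. Minimizing $\bar Q$ for fixed $(\xi,\eta)$ gives a form $A\xi^2+2b\xi\eta+A'\eta^2\ge\delta_i|\xi\eta|/2$, whence $\sqrt{AA'}\ge|b|+\delta_i/4$. For $\lambda_i=\sqrt{A/A'}$ we obtain
\[
S_t\ge\big(\sqrt{AA'}-\delta_i/4\big)\big(\lambda_i\xi^2+\eta^2/\lambda_i\big)+2b\xi\eta\ge0.\qedhere
\]
\end{proof}

\begin{theorem}[Forward-backward order]
\label{t:star}
In the context of Problem~\ref{prob}, suppose that $L_n=+\infty$, $B_1=\{1,\dots,n-1\}$, and $B_2=\{n\}$. Then the optimal rate is the unique root in $\left]0,1\right[$ of $\Psi$, that is, of
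\begin{equation}
\label{e:star}
\ell_P\,\frac{(1-r)^2}{4r}+\ell_G\,\frac{(1-r)^2}{r(2-r)}=\mu.
\end{equation}
\end{theorem}
\begin{proof}
The left-hand side of \eqref{e:star} equals $\mu+\Psi(r)/(\theta^2-1)$ and decreases strictly from $+\infty$ to $0$. It is the value of $\sum_{i<n}1/\alpha_i$ when $\sigma_i=0$ on $P\setminus\{n\}$ and $\sigma_i=\nu$ on $G$. In the coordinates $(u_1,\dots,u_{n-1},x)$, \eqref{e:fact} gives
\[
S_1=\sum_{i<n}c_i\Big(\kappa_i(\alpha_iu_i+x)^2-rx\Big(u_i+\frac x{\alpha_i}\Big)\Big)+r^2c_n\,x\Big(\mu x+\sum_{i<n}u_i\Big).
\]
Suppose that $S_1\succeq0$. Taking $x=0$ gives $\sigma_i\ge0$ for $i<n$, and taking $x=1$ and $u_i=-1/\alpha_i$ gives $\sum_{i<n}1/\alpha_i\le\mu$. Hence $r$ is at least the root. At the root, take the above values of $\sigma_i$, $c_i=1$ for $i<n$, and $c_n=1/r$. Then $S_1=\sum_{i<n}\kappa_i(\alpha_iu_i+x)^2\ge0$. By \eqref{e:S}, $Q_1$ and $Q_2=Q_0/r^2$ are positive semidefinite, and Proposition~\ref{p:single} provides $\lambda_n$. We conclude by Corollary~\ref{c:exact}.
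\end{proof}

\begin{remark}
\begin{enumerate}
\item Equation \eqref{e:star}, which also governs Theorem~\ref{t:par}(\ref{t:par1}) when $\Delta=0$, describes the optimal transfer of strong convexity. The $i$th smooth term receives the share $1/\alpha_i$ of $\mu$. Its condition number $1+\ell_i\alpha_i$ is then $\theta^2$ if it is a proximal term and $(1-r)^{-2}$ if it is a gradient term. Thus the shares equalize the Peaceman--Rachford rates of the former and the triple momentum rates of the latter. For $\ell_P=0$ we recover the rate $1-\sqrt{\mu/L}$ of \cite{TMM,DT,UTDT}.
\item For smooth terms and $G=\varnothing$, the parallel rate is given by
\[
r^2=\frac{1-\sqrt q}{1+\sqrt q},\qquad q=\frac{4\mu L}{(L+\mu)^2-\Delta^2}.
\]
It is the Chebyshev rate $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$ exactly when $\ell_1,\dots,\ell_n$ are the sides of a possibly degenerate polygon, and it is smaller otherwise.
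\item For $m=1$ and $c_i\equiv1$, the update \eqref{e:alg2} is simply
\[
z^+=z+\tfrac{1-r^2}2\,(I+M^{-1}\Lambda)(u-z).
\]
\end{enumerate}
\end{remark}

\begin{theorem}[Cyclic proximal splitting]
\label{t:cyc}
In the context of Problem~\ref{prob}, suppose that $G=\varnothing$ and $B_t=\{t\}$ for $1\le t\le n$.
\begin{enumerate}
\item\label{t:cyc1} If $L_n<+\infty$, the optimal rate is $e^{-\tau}$, where $\tau$ is the unique positive root of \eqref{e:cycprox}. In particular, it does not depend on the order of the terms.
\item\label{t:cyc2} If $L_n=+\infty$, the optimal rate is $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:cyc1}: Set $E=L+\mu$ and let $\Theta(\tau)$ be the left-hand side of \eqref{e:cycprox}. On $\left[0,+\infty\right[$, $\Theta'$ increases strictly from $(L-\mu)/E<1$ to $n$. Hence there is a unique positive root $\tau_*$, and $\Theta(\tau)\le\tau$ if and only if $\tau\le\tau_*$.

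Let $r=e^{-\tau}$, $X_t=\sum_i\ell_ic_{i,t}$, and $Y_t=\sum_i\ell_i/c_{i,t}$. Setting $w_i=\sqrt{c_{i,t}d_i}\,u_i$, $a_i=\sqrt{\ell_ic_{i,t}}$, and $b_i=\sqrt{\ell_i/c_{i,t}}$, we have $Q_t(u)=\|w\|^2+\scal{a}{w}\scal{b}{w}/\mu$. The minimum of $\scal{a}{w}\scal{b}{w}$ on the unit sphere is $(\scal{a}{b}-\|a\|\|b\|)/2$, and $\scal{a}{b}=L-\mu$. Therefore
\begin{equation}
\label{e:cone}
Q_t\succeq0\quad\Leftrightarrow\quad X_tY_t\le E^2.
\end{equation}
Moreover, $X_0=r^2X_n$, $Y_0=r^{-2}Y_n$, and
\begin{equation}
\label{e:incr}
X_t-X_{t-1}=(1-r^2)\ell_tc_t,\qquad Y_{t-1}-Y_t=(r^{-2}-1)\ell_t/c_t.
\end{equation}

Suppose that $r$ is feasible, and write $X_t=R_te^{2\phi_t}$ and $Y_t=R_te^{-2\phi_t}$. Then $R_t\le E$, $\phi_t$ increases with $t$, and $\phi_n-\phi_0=\tau$. Multiplying the two identities in \eqref{e:incr} gives
\begin{align*}
4\ell_t^2\sinh^2\tau&=4R_tR_{t-1}\sinh^2(\phi_t-\phi_{t-1})-(R_t-R_{t-1})^2\\
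&\le4E^2\sinh^2(\phi_t-\phi_{t-1}).
\end{align*}
Thus $\arsinh(\ell_t\sinh\tau/E)\le\phi_t-\phi_{t-1}$. Summing over $t$ yields $\Theta(\tau)\le\tau$, that is, $\tau\le\tau_*$.

Conversely, let $\tau=\tau_*$ and set
\[
\tau_t=\arsinh(\ell_t\sinh\tau/E),\qquad\phi_t=\tau_1+\dots+\tau_t,\qquad c_t=e^{\tau+\phi_{t-1}+\phi_t},
\]
so that $\phi_0=0$ and $\phi_n=\tau$. The right-hand sides in \eqref{e:incr} are then $E(e^{2\phi_t}-e^{2\phi_{t-1}})$ and $E(e^{-2\phi_{t-1}}-e^{-2\phi_t})$. Together with $X_0=r^2X_n$ and $Y_0=r^{-2}Y_n$, this gives $X_t=Ee^{2\phi_t}$ and $Y_t=Ee^{-2\phi_t}$. By \eqref{e:cone} and Proposition~\ref{p:single}, there exist $\lambda_t>0$ such that $S_t\succeq0$.

It remains to check that $\lambda_t\ge d_t$. Let $s_i=e^{2\phi_{t-1}}/c_{i,t-1}$ and $u_i=\ell_i(1-s_i)$. Then $\sum_iu_i=-2\mu$, $(Mu)_i=-(1+s_i)$, and $Q_{t-1}(u)=e^{4\phi_{t-1}}Y_{t-1}-X_{t-1}=0$. Hence $S_t(u)\ge0$ forces $\lambda_tu_t=(Mu)_t$. Since $s_t=e^{\tau-\tau_t}>1$, we obtain
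\[
\lambda_t=d_t\coth\frac{\tau-\tau_t}2>d_t.
\]
Thus $e^{-\tau_*}$ is the smallest feasible number, and Corollary~\ref{c:exact} applies.

\ref{t:cyc2}: The stated rate is $e^{-\tau_\infty}$, where $\cosh\tau_\infty=1+2\mu/\ell_P$. The algorithm of Theorem~\ref{t:star} can be run in cyclic order, which gives the upper bound. For the lower bound, restrict $f_n$ to the class with a finite value of $\ell_n$, keeping the notation $\ell_P=\sum_{i<n}\ell_i$. For fixed $\tau>\tau_\infty$, as $\ell_n\to+\infty$,
\[
\ell_n\big(\Theta(\tau)-\tau\big)\to\ell_P\sinh\tau-(\ell_P+2\mu)\tanh\tau>0.
\]
So $\tau_*<\tau$ for large $\ell_n$, and part~\ref{t:cyc1} gives $\EE_N\ge e^{-N\tau}$. It remains to let $\tau\downarrow\tau_\infty$.
\end{proof}

\begin{remark}
For $n=2$, \eqref{e:cycprox} gives $r=(1-\sqrt q)/(1+\sqrt q)$ with $q=\mu L/((L_1+\mu_2)(L_2+\mu_1))$, which is the rate of the modified Peaceman--Rachford method of \cite{BAR}. Letting $L_1\to+\infty$ in part~\ref{t:cyc2} gives $\EE_N\ge1$ for two non-smooth terms, which is why Problem~\ref{prob} allows only one.
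\end{remark}

\begin{theorem}[Cyclic gradient methods]
\label{t:inc}
In the context of Problem~\ref{prob}, suppose that $\ell_1=\dots=\ell_n<+\infty$, $P=\varnothing$, and $B_t=\{t\}$ for $1\le t\le n$. Then the optimal rate is $r=e^{-\tau}$, where $\tau$ is the unique positive root of \eqref{e:cycgrad}.
\end{theorem}
\begin{proof}
The left-hand side of \eqref{e:cycgrad} increases strictly from $0$ to $+\infty$ with $\tau$, and its right-hand side is $\mu d$, where $d=d_1$. Let $\tau$ be the root. By Theorems~\ref{t:up} and~\ref{t:low}, it suffices to show that $r$ is feasible but not strictly feasible.

Take $c_i=r^{2(n-i)/n}$ and $\lambda_i=\bar\lambda:=d/(1-r^2)$. Then $\kappa_n\ge0$ and
\[
\frac d{\alpha_n}=\frac{(1-r)^2}{r(2-r)},\qquad\frac{(c_i-r)^2}{4rc_i}=\sinh^2\Big(\frac{n-2i}{2n}\,\tau\Big).
\]
Using \eqref{e:fact}, adding $rx(\mu x+\sum_iu_i)=0$, and completing squares, we get
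\begin{multline}
\label{e:sos}
S_n(u)=\sum_{i<n}c_id\Big(u_i-\frac{c_i-r}{2c_id}\,x\Big)^2+\kappa_n(\alpha_nu_n+x)^2\\
+rx^2\Big(\mu-\frac1{\alpha_n}-\sum_{i<n}\frac{(c_i-r)^2}{4rc_id}\Big).
\end{multline}
The last term vanishes by \eqref{e:cycgrad}, so $S_n\succeq0$. Since $M$ is invariant under permutations, each $S_t$ is a positive multiple of $S_n$ up to a cyclic shift of the variables. Hence $r$ is feasible.

Next, set $\bar u_i=(1-r/c_i)/(2d)$ for $i<n$ and $\bar u_n=-1/\alpha_n$. Pairing $i$ with $n-i$ and using $c_ic_{n-i}=r^2$, we find
\[
\sum_{i<n}\bar u_i=-\sum_{i<n}\frac{(c_i-r)^2}{4rc_id}=\frac1{\alpha_n}-\mu.
\]
So $\bar u$ corresponds to $x=1$, and $S_n(\bar u)=0$ by \eqref{e:sos}. Moreover, $(M\bar u)_n=\theta\bar\lambda\bar u_n$, and $(\lambda-\theta\bar\lambda)^2/\lambda$ is decreasing on $I_n$. Thus, for the above weights $c_i$, we have $S_n(\bar u)\le0$ for every $\lambda_n\in I_n$.

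Suppose now that some parameters $h_i=(c_i,c_i\lambda_i)$ make all the $S_t$ positive definite. The linear map
\[
T\colon(h_1,\dots,h_n)\mapsto r^{2/n}(h_2,\dots,h_n,r^{-2}h_1)
\]
preserves admissibility and permutes the forms $S_t$, up to positive factors and a shift of the variables. Also, $T^n$ is the identity. By concavity, the average of $h,Th,\dots,T^{n-1}h$ makes all the $S_t$ positive definite. This average is fixed by $T$, so its weights are proportional to $r^{2(n-i)/n}$. This contradicts the preceding paragraph.
\end{proof}

\section{Comparison of the rates}
\label{sec:comp}
To compare these results on ill-conditioned problems, fix the $\ell_i$ and let $\mu\to0$. Expanding the equations at $r=1$ gives $-\ln r\sim A\sqrt{\mu/L}$ for a constant $A$. The number of rounds needed per digit of accuracy is then inversely proportional to $A$. For $n$ smooth terms with equal $\ell_i$, its values are as follows.

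\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccccc}
\hline
Evaluations & $A$ & $n=2$ & $n=5$ & $n=10$ & $n\to\infty$\\
\hline
parallel gradient & $1$ & $1$ & $1$ & $1$ & $1$\\
parallel proximal & $2$ & $2$ & $2$ & $2$ & $2$\\
cyclic gradient & $\sqrt{\frac{12n^2}{n^2+9n+2}}$ & $1.41$ & $2.04$ & $2.5$ & $2\sqrt3$\\
cyclic proximal & $\sqrt{\frac{12n^2}{n^2-1}}$ & $4$ & $3.54$ & $3.48$ & $2\sqrt3$\\[1mm]
\hline
\end{tabular}
\end{center}

The first row is the triple momentum method applied to the sum. Proximal steps are twice as efficient as gradient steps in parallel, but their advantage disappears in cyclic order as $n$ grows. From $n=5$ on, cyclic gradient steps beat every parallel proximal method in this regime. For unequal constants, the last row becomes $A=\sqrt{12/(1-\sum_i(\ell_i/\ell_P)^3)}$.

For one gradient term and one non-smooth term, which is the setting of \cite{BA}, the bound proved there for FISTA corresponds to $A=1/2$. The optimal value is $\sqrt3/2$ if the two terms are evaluated simultaneously, $1$ if they are evaluated in turn, and $2$ if, in addition, proximal steps on the smooth term are allowed.

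These comparisons count rounds of evaluations only, and ignore both the cost of a proximal step and that of the linear update \eqref{e:alg2}. Orders that are random or adaptive, or that visit some terms more often than others, are not covered.

\end{document}
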